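# Convergence of the exponential penalty path for two classes of semi-infinite convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the integral exponential penalty for a convex program with a continuum of constraints and a nonempty compact optimal set, which need not be a singleton. We prove that the whole optimal path converges in two cases. In the first there are finitely many ordinary constraints and one family that is concave in an index ranging over a convex body. The data are quasi-analytic and definable in an o-minimal structure, and no nondegeneracy is required. In the second there are finitely many analytic families, not necessarily concave, whose maximizing indices are nondegenerate at one cluster point of the path. The same hypotheses give the convergence of Pólya's algorithm in any number of variables. Under the usual regularity conditions, cluster points maximize a weighted product of determinants. Two examples show that definability cannot be dropped in the first case, and that analyticity cannot be weakened to smoothness in the second.

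**Keywords.** Semi-infinite programming, minimax problems, penalty methods, nonuniqueness, optimal trajectory, o-minimal structures.

**AMS subject classifications.** 90C34, 90C25, 90C31, 41A50.

## 1 Introduction

We are concerned with semi-infinite programs of the form

$$(P)\qquad \min_{x\in\mathbb R^n}\{f_0(x)\mid f_i(x,t)\le 0,\ t\in T_i,\ i=1,\dots,m\}.$$

Here $f_0$ is closed, proper and convex, and each $T_i$ is a compact metric space with a finite measure $dt$ of full support. Each $f_i$ is continuous, and convex in $x$. The exponential penalty replaces $(P)$ by

$$(P_r)\qquad \min_{x\in\mathbb R^n}\Big\{f_0(x)+r\sum_{i=1}^m\int_{T_i}\exp[f_i(x,t)/r]\,dt\Big\}.$$

We write $x(r)$ for any solution of $(P_r)$, and ask whether it has a limit as $r\to0^+$ when $(P)$ has several solutions.

When each $T_i$ is a point, much is known. Cominetti and San Martín [6] proved convergence for linear programs. Alvarez [2] proved it for quasi-analytic convex data and identified the limit as the *absolute minimizer*, the solution of a finite hierarchy of minimax problems. See [1, 3, 5] for related selection theorems. A second approach is to note that the path is definable in an o-minimal structure and hence cannot oscillate, as was done for central paths in [10].

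With a continuum of constraints, the results we know for penalty methods concern values and cluster points [4, 14]. For the dual transport problem, convergence of the whole path is obtained in [15] under uniqueness. The question also arises for Pólya's algorithm [16], which approaches a best uniform approximation through best $L^p$ approximations. Descloux [7] showed that this algorithm converges on finite sets and can diverge on an interval. Sufficient conditions on the approximating space are given in [13].

Neither of the two finite approaches carries over. The hierarchy stalls, because discarding a nowhere dense set of indices does not lower a supremum. Definability is not available either, since we know of no o-minimal structure containing the integrals in $(P_r)$ for all analytic data.

Our aim is to prove convergence nevertheless. We replace the integrals by definable approximations and control the resulting displacement of the minimizer, uniformly in $r$. There are two main results.

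* Theorem 3.1 treats one family that is concave in $t$, together with ordinary constraints. The data are definable and quasi-analytic, and any degeneracy is allowed. The point of the proof is that a *fixed* relative precision is enough. The theorem contains that of [2] for definable data. It also covers analytic convex-concave minimax problems over semialgebraic convex bodies.
* Theorem 4.1 treats any finite number of analytic families, without concavity. It assumes the reduction ansatz [11] for each family at one cluster point, but no constraint qualification or second order condition in $x$. Here a relative precision $r^N$ is enough, although the families may have exponentially different weights.

Section 2 describes the problem that takes the place of the second level of the hierarchy in the regular case. Section 5 shows that quasi-analyticity in $x$ no longer suffices by itself, even for linear programs in one variable.

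## 2 Selection with a continuum of constraints.

Throughout, the optimal set $S(P)$ is nonempty and compact, $\alpha$ is the optimal value, and $B$ is a closed ball whose interior contains $S(P)$. The letters $c,C$ denote positive constants independent of $r$. For $i\ge1$ set

$$G_i(x):=r\int_{T_i}e^{f_i(x,t)/r}dt,\qquad \bar f_i(x):=\max_{t\in T_i}f_i(x,t),$$

and let $\Phi_r:=f_0+\sum_{i\ge1}G_i$. Let $E_i$ be the subspace of all $v$ such that $f_i(x+\tau v,t)=f_i(x,t)$ for all $x,\tau,t$, and let $P_i$ be the orthogonal projection onto $E_i^\perp$.

We use two facts about a closed proper convex function [17, §8]. If it is bounded above on a line, it is invariant under translations along that line. If it is affine on a line, it is affine with the same slope on every parallel line in its domain.

**Lemma 2.1** *For small $r$, problem $(P_r)$ has solutions and they all lie in $B$. Every cluster point of $x(r)$ belongs to $S(P)$.*

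*Proof.* Fix $\bar x\in S(P)$, so that $\Phi_r(\bar x)\le\alpha+Cr$. Suppose that $r_k\to0^+$, $x_k\to x$ and $\Phi_{r_k}(x_k)\le\Phi_{r_k}(\bar x)$. Then $f_0(x)\le\alpha$. The penalty terms are bounded because $f_0(x_k)$ is bounded below, and this excludes $f_i(x,t)>0$ for any $i,t$. Hence $x\in S(P)$.

It follows that for small $r$ we have $\Phi_r>\Phi_r(\bar x)$ on $\partial B$, and by convexity outside $B$. Both assertions follow. □

We recall the hierarchy of [2]. Given a compact convex set $F$ and finitely many convex functions, minimize their maximum over $F$. Replace $F$ by the optimal set, discard the functions that are identically equal to the optimal value there, and repeat until none is left. If the last set is a point, it is the absolute minimizer. With a continuum of constraints, the selection depends instead on how fast the constraints decrease near the active indices.

We say that the *data are analytic* if each $T_i$ is a compact connected real-analytic manifold with corners (possibly a point), $dt$ has a positive analytic density, and $f_0,\dots,f_m$ are finite and analytic. Thus each point of $T_i$ is the origin of a chart $(u,s)\in\mathbb R^p\times\mathbb R^q_+$, in which the data extend analytically across the boundary.

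**Definition 2.2** *A maximizer $\bar t$ of $f_i(x,\cdot)$ on $T_i$ is* nondegenerate *if, in a chart centered at $\bar t$, the matrix $\nabla^2_{uu}f_i(x,\bar t)$ is negative definite and $\partial_{s_l}f_i(x,\bar t)<0$ for $l=1,\dots,q$. A point $x$ is* nondegenerate *if for each $i\ge 1$ all maximizers of $f_i(x,\cdot)$ are nondegenerate.*

This is the reduction ansatz for each lower level problem. It is automatic when $T_i$ is a point. For any maximizer $\bar t$ and a fixed chart, put

$$D(x,\bar t):=\det\big(-\nabla^2_{uu}f_i(x,\bar t)\big)^{1/2}\prod_{l=1}^q\big(-\partial_{s_l}f_i(x,\bar t)\big)\ \ge 0 .$$

Let $\kappa:=p/2+q$, and let $\gamma$ be $(2\pi)^{p/2}$ times the density of $dt$ at $\bar t$. We need the following form of Laplace's method.

**Lemma 2.3** *Let the data be analytic, and let $\bar t$ be a nondegenerate maximizer of $f_i(\bar x,\cdot)$. Let $W$ be a compact neighborhood of $\bar t$ containing no other maximizer, and let $g$ be analytic near $\{\bar x\}\times W$. There are a closed ball $U$ centered at $\bar x$ and functions $\mu,c_0,c_1,\dots$, analytic near $U$, such that for every $N$, uniformly on $U$,*

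$$\int_W g(x,t)e^{f_i(x,t)/r}dt=e^{\mu(x)/r}r^{\kappa}\Big(\sum_{l<N}c_l(x)r^l+O(r^N)\Big).$$

*Moreover $\mu(x)=\max_Wf_i(x,\cdot)$ and $\nabla\mu(\bar x)=\nabla_xf_i(\bar x,\bar t)$. If $g=1$, then $c_0(\bar x)=\gamma/D(\bar x,\bar t)$.*

*Proof.* Apply the analytic Morse lemma with parameters to $u\mapsto f_i(x,u,0)$. Write $f_i(x,u,s)-f_i(x,u,0)=-\sum_ls_lb_l(x,u,s)$, where the $b_l$ are analytic and positive near $(\bar x,\bar t)$, and take the products $s_lb_l$ as new coordinates. We obtain charts, analytic in $x$, on a fixed box $[-a,a]^p\times[0,a]^q$, in which

$$f_i=\mu(x)-\tfrac12|u|^2-\textstyle\sum_ls_l .$$

If $U$ is small, then $f_i\le\mu(x)-c$ on the rest of $W$. On the box, expand the product of $g$ and the density to order $2N$ in $(u,s)$, and integrate term by term. The last assertions follow from $\nabla_uf_i(\bar x,\bar t)=0$ and from the Jacobian of the change of chart at the origin. □

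In the next statement, $f$ denotes the function on the disjoint union of the $T_i$ that equals $f_i$ on $T_i$.

**Theorem 2.4** *Let the data be analytic. Suppose that at some $\bar x\in S(P)$ the zeros $t_1,\dots,t_J$ of $f(\bar x,\cdot)$ are nondegenerate maximizers, the vectors $\nabla_xf(\bar x,t_j)$ are linearly independent, and*

$$\nabla f_0(\bar x)+\sum_j\lambda_j\nabla_xf(\bar x,t_j)=0\quad\text{with all }\lambda_j>0 .$$

*Then every cluster point of $x(r)$ solves*

$$\max_{x\in S(P)}\ \mathcal D(x):=\prod_{j=1}^JD(x,t_j)^{\lambda_j}.\tag{1}$$

*Proof.* By convexity,

$$f_0+\sum_j\lambda_jf(\cdot,t_j)\ge\alpha\quad\text{on }\mathbb R^n. \tag{2}$$

So $f(x,t_j)=0$ for all $x\in S(P)$, and $\mathcal D$ is well defined and continuous there. Choose disjoint neighborhoods $W_j$ of the $t_j$, and set

$$I_j(x,r):=\int_{W_j}e^{f(x,t)/r}dt,\qquad \beta(r):=\alpha+r\sum_j\lambda_j\big[1+\ln(\gamma_jr^{\kappa_j}/\lambda_j)\big].$$

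Let $x_k=x(r_k)\to\widehat x$. In the chart at $t_j$, uniformly for bounded $(u,s)$,

$$\frac{f(x_k,\sqrt{r_k}\,u,r_ks)-f(x_k,t_j)}{r_k}=\langle\xi_k,u\rangle+\tfrac12\langle\nabla^2_{uu}f(\widehat x,t_j)u,u\rangle+\langle\nabla_sf(\widehat x,t_j),s\rangle+o(1)$$

for some vectors $\xi_k$. Pairing $u$ with $-u$ turns the factor $e^{\langle\xi_k,u\rangle}$ into $\cosh\langle\xi_k,u\rangle\ge1$. Integrating over larger and larger bounded sets, we get

$$\liminf_k\ r_k^{-\kappa_j}e^{-f(x_k,t_j)/r_k}I_j(x_k,r_k)\ge\gamma_j/D(\widehat x,t_j)\in\,]0,+\infty].$$

Since $I_j\ge\lambda_j[1+\ln(I_j/\lambda_j)]$, inequality (2) yields

$$\liminf_k\,[\Phi_{r_k}(x_k)-\beta(r_k)]/r_k\ge-\ln\mathcal D(\widehat x).\tag{3}$$

Now take $x\in S(P)$, $\theta\in\,]0,1]$ and $x':=(1-\theta)x+\theta\bar x$. As $f(x',\cdot)\le\theta f(\bar x,\cdot)$, the zeros of $f(x',\cdot)$ are again the $t_j$, and they are nondegenerate. The convex functions $f_0$ and $f(\cdot,t_j)$ are constant on $[x',\bar x]$, so their gradients at $x'$ and $\bar x$ agree. By linear independence there is $y(r)=O(|\ln r|)$ with

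$$\langle\nabla_xf(x',t_j),y(r)\rangle=\ln\frac{\lambda_jD(x',t_j)}{\gamma_jr^{\kappa_j}}\qquad(j=1,\dots,J).$$

Lemma 2.3 gives $I_j(x'+ry(r),r)\to\lambda_j$, and the integral outside the $W_j$ tends to zero. Expanding $f_0$ to first order, we find

$$\Phi_r(x'+ry(r))=\beta(r)-r\ln\mathcal D(x')+o(r).$$

Comparison with (3) gives $\mathcal D(\widehat x)\ge\mathcal D(x')$. It remains to let $\theta\to0$. □

Problem (1) may itself have many solutions, and degenerate programs escape it altogether. The convergence theorems below do not rely on it.

## 3 Convergence for a concave family of constraints.

Following [3], we call a map *quasi-analytic* if, whenever it takes a constant finite value on a nontrivial segment, it takes this value on the whole line through that segment. We allow vector values. Analytic maps are quasi-analytic.

We use the following facts about an o-minimal structure on the real field [8].

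* Definability is preserved by first order formulas, and in particular by suprema.
* A definable subset of $\mathbb R$ is a finite union of points and intervals.
* A definable family of nonempty sets has a definable selection.
* A bounded definable curve on $]0,r_0[$ has a limit at $0$.

The structure remains o-minimal when the exponential is added [18]. Semialgebraic sets, the restrictions of analytic functions to compact semialgebraic sets, and the exponential are all definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [9].

**Theorem 3.1** *Let $T_1\subset\mathbb R^\nu$ be a compact convex set with nonempty interior, with Lebesgue measure, and let $T_2,\dots,T_m$ be points of unit mass. Assume that:*

(a) *$f_1(x,\cdot)$ is concave for every $x\in\mathbb R^n$, and $\nabla_tf_1$ exists and is continuous on $\mathbb R^n\times T_1$;*

(b) *for each $t\in T_1$, the map $x\mapsto(f_1(x,t),\nabla_tf_1(x,t))$ is quasi-analytic;*

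(c) *$T_1$ and the restrictions of $f_0,\dots,f_m$ to $x\in B$ are definable in one o-minimal structure.*

*Then $P_1x(r)$ converges as $r\to0^+$. In particular, $x(r)$ converges if $E_1=\{0\}$.*

*If $f_0,f_2,\dots,f_m$ are quasi-analytic, then $x(r)$ converges whatever $E_1$ is. Its limit $x^*$ is the absolute minimizer of*

$$\min_{x\in F}\max_{2\le i\le m}f_i(x),\qquad F:=S(P)\cap(x^*+E_1),$$

*where for $m=1$ this means that $F=\{x^*\}$.*

We first prove two lemmas under (a)–(c), writing $T,f,G$ for $T_1,f_1,G_1$. The first says that an error equal to a small fixed fraction of $G$ has little effect on the minimizer, modulo $E_1$.

**Lemma 3.2** *For every $\delta>0$ there is $\varepsilon>0$ with the following property. If $r<\varepsilon$, $z\in B$ and*

$$\Phi_r(z)\le\Phi_r(x(r))+\varepsilon\,G(x(r)),$$

*then $|P_1(z-x(r))|\le\delta$.*

*Proof.* Otherwise there are $r_k,\varepsilon_k\to0^+$, solutions $x_k=x(r_k)\to\widehat x$ and vectors $v_k\to v\notin E_1$ such that

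$$\Phi_{r_k}(x_k+\tau v_k)\le\Phi_{r_k}(x_k)+\varepsilon_kG(x_k)$$

for $\tau=1$. By convexity this holds for all $\tau\in[0,1]$. Let $\pi_k$ be the probability on $T$ with density proportional to $e^{f(x_k,t)/r_k}$. We may assume that $\pi_k$ converges weakly to some $\pi$. Fix a point $t^*$ in the support of $\pi$.

Fix $\tau\in[0,1]$, and put $y_k:=x_k+\tau v_k$,

$$h_k:=f(y_k,\cdot)-f(x_k,\cdot),\qquad h:=f(\widehat x+\tau v,\cdot)-f(\widehat x,\cdot).$$

Let $z_k$ be the midpoint of $[x_k,y_k]$. We use in turn the optimality of $x_k$, the convexity of $\Phi_{r_k}-G$, and the convexity of $f(\cdot,t)$:

$$\begin{aligned}\varepsilon_kG(x_k)&\ge\Phi_{r_k}(x_k)+\Phi_{r_k}(y_k)-2\Phi_{r_k}(z_k)\\&\ge G(x_k)+G(y_k)-2G(z_k)\ \ge\ G(x_k)\int_T\big(e^{h_k/(2r_k)}-1\big)^2d\pi_k .\end{aligned}$$

Hence $h_k/r_k\to0$ in probability, in the sense that $\pi_k(|h_k|>\eta r_k)\to0$ for every $\eta>0$.

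Fix $t_0\in T$ and let $\sigma_k(t):=t+r_k(t_0-t)$, which maps $T$ into $T$. The functions $f(x_k,\cdot)$ are uniformly Lipschitz, so $f(x_k,t)\le f(x_k,\sigma_k(t))+Cr_k$. A change of variables gives

$$\pi_k(\sigma_k^{-1}A)\le e^C(1-r_k)^{-\nu}\pi_k(A)$$

for every Borel set $A\subset T$. Therefore $(h_k\circ\sigma_k)/r_k\to0$ in probability as well.

On the other hand, uniformly on $T$,

$$h_k\to h,\qquad \frac{h_k(\sigma_k(t))-h_k(t)}{r_k}\to\langle\nabla h(t),t_0-t\rangle .$$

Both limits are continuous and both sequences tend to zero in probability. So the limits vanish on the support of $\pi$. Since $t_0$ is arbitrary and $T$ has interior points, $h(t^*)=0$ and $\nabla h(t^*)=0$.

We have shown that $(f(\cdot,t^*),\nabla_tf(\cdot,t^*))$ is constant on $[\widehat x,\widehat x+v]$. By (b) it is constant on the whole line. Concavity now gives, for all $\tau\in\mathbb R$ and $t\in T$,

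$$f(\widehat x+\tau v,t)\le f(\widehat x,t^*)+\langle\nabla_tf(\widehat x,t^*),t-t^*\rangle .$$

Thus every convex function $f(\cdot,t)$ is bounded above on this line. Hence $v\in E_1$, a contradiction. □

Definable approximations of volumes, with an additive error, appear in [12]. We need a relative error, which convexity provides.

**Lemma 3.3** *For every $\varepsilon>0$ there is a function $\widetilde G$ of $(x,r)\in B\times\,]0,1[$, definable after adding the exponential, such that $G\le\widetilde G\le(1+\varepsilon)G$.*

*Proof.* For $s>0$ let $V(s)$ be the volume of the convex body

$$K(s):=\{t\in T\mid f(x,t)\ge\bar f_1(x)-rs\}.$$

Then

$$G(x)=re^{\bar f_1(x)/r}\int_0^\infty e^{-s}V(s)\,ds .$$

The function $V$ is nondecreasing. By concavity, a homothety centered at a maximizer of $f(x,\cdot)$ shows that $V(s)/s^\nu$ is nonincreasing. So the functions $V/V(1)$, for all $(x,r)$, are bounded by $\max\{1,s^\nu\}$ and are equicontinuous on compact subintervals of $]0,\infty[$. The integral is at least $V(1)/e$. Given $\eta>0$, it is therefore approximated with relative error at most $\eta$ by a Riemann sum $\sum_jc_jV(s_j)$, where $c_j,s_j>0$ do not depend on $(x,r)$.

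By John's theorem, any convex body has an affine image $K$ lying between the balls of radii $1$ and $\nu$ centered at $0$. The cubes of a grid of small mesh $\ell$ that meet $(1-\ell\sqrt\nu)K$ are contained in $K$. So there is $M=M(\eta,\nu)$ such that every convex body contains at most $M$ parallelepipeds, with disjoint interiors, that fill a fraction at least $1-\eta$ of its volume.

Let $V_M(s)$ be the supremum of the total volumes of at most $M$ parallelepipeds in $K(s)$ with disjoint interiors. It is definable in $(x,r,s)$, and $(1-\eta)V\le V_M\le V$. For small $\eta$, a constant multiple of $re^{\bar f_1(x)/r}\sum_jc_jV_M(s_j)$ has the required property. □

*Proof of Theorem 3.1.* Fix $\delta>0$. Choose $\varepsilon\in\,]0,1[$ such that Lemma 3.2 holds with $3\varepsilon$, and take $\widetilde G$ from Lemma 3.3. The function $\widetilde\Phi_r:=(\Phi_r-G)+\widetilde G$ is definable in $(x,r)$. Since $\inf_B\widetilde G>0$ for each $r$, there is a definable curve $z(r)\in B$ with

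$$\widetilde\Phi_r(z(r))\le\inf_B\widetilde\Phi_r+\varepsilon\inf_B\widetilde G .$$

For small $r$ we obtain

$$\Phi_r(z(r))\le\widetilde\Phi_r(x(r))+\varepsilon\widetilde G(x(r))\le\Phi_r(x(r))+3\varepsilon G(x(r)).$$

Hence $|P_1(z(r)-x(r))|\le\delta$. As $z(r)$ converges, the set of cluster points of $P_1x(r)$ has diameter at most $2\delta$. Since $\delta$ is arbitrary, $P_1x(r)$ converges.

All cluster points of $x(r)$ thus lie in one set $F=S(P)\cap(\widehat x+E_1)$. Suppose that $f_0,f_2,\dots,f_m$ are quasi-analytic. Within $F$ we can use the translation argument of [2]. Let $F=F_0\supset F_1\supset\cdots$ be the sets of the hierarchy, and let $J_l$ be the set of indices not yet discarded at $F_l$.

Suppose that $x_k=x(r_k)\to\widehat x\in F_l$ and that $J_l\ne\emptyset$. For $\bar x\in F_l$, translation by $\bar x-\widehat x$ leaves $G$, $f_0$ and the discarded functions unchanged. Optimality of $x_k$ then gives

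$$\sum_{i\in J_l}e^{f_i(x_k)/r_k}\le\sum_{i\in J_l}e^{f_i(x_k+\bar x-\widehat x)/r_k}.$$

Applying $r_k\ln$ and passing to the limit, we get $\max_{J_l}f_i(\widehat x)\le\max_{J_l}f_i(\bar x)$. Thus $\widehat x\in F_{l+1}$, and by induction $\widehat x$ belongs to the last set.

The difference of two points of that set is a direction along which all the data are invariant. It is zero because $S(P)$ is compact. □

**Corollary 3.4** *Let $T$ be a semialgebraic convex body. Let $L$ be analytic near $\mathbb R^n\times T$, and on $\mathbb R^n\times T$ let it be convex in $x$ and concave in $t$. If $\min_x\max_{t\in T}L(x,t)$ has a nonempty compact set of solutions, then the minimizers of $r\ln\int_Te^{L(x,t)/r}dt$ converge to one of them.*

*Proof.* Apply Theorem 3.1 to $\min\{\zeta\mid L(x,t)-\zeta\le0,\ t\in T\}$. Minimizing the penalized function over $\zeta$ leaves $r+r\ln\int_Te^{L(x,t)/r}dt$. □

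## 4 Convergence for analytic families of constraints.

We now drop concavity and allow several infinite families.

**Theorem 4.1** *Let the data be analytic, and suppose that some cluster point $\widehat x$ of $x(r)$ is nondegenerate. Then for every integer $M\ge1$ there is a curve $z(r)$, definable in $\mathbb R_{\rm an,exp}$, such that $|x(r)-z(r)|\le r^M$ for small $r$. Consequently*

$$\lim_{r\to0^+}x(r)=\widehat x .$$

*In particular, for analytic data the path converges whenever all but finitely many points of $S(P)$ are nondegenerate.*

The next two lemmas hold for all analytic data. Put $G_0:=f_0$. Let $E_0$ be the subspace of directions along which $f_0$ is affine, and let $P_0$ be the projection onto $E_0^\perp$. Define the weights

$$w_0:=1,\qquad w_i(x):=e^{\bar f_i(x)/r}\quad(i\ge1).$$

Since $S(P)$ is nonempty and compact,

$$E_0\cap E_1\cap\dots\cap E_m=\{0\}.\tag{4}$$

For $i\ge1$ and any direction $v$,

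$$\partial_v^2G_i=\int_{T_i}\Big(\partial_v^2f_i+\frac{(\partial_vf_i)^2}{r}\Big)e^{f_i/r}dt\ \ge\ \frac1r\int_{T_i}(\partial_vf_i)^2e^{f_i/r}dt .\tag{5}$$

If $\Phi_r$ were affine on a segment, then by analyticity every $G_i$ would be affine on the line through it. By (5) its direction would belong to every $E_i$, contrary to (4). So $\Phi_r$ is strictly convex and $x(r)$ is unique. Moreover, $\nabla\Phi_r$ is a homeomorphism of $\mathbb R^n$ onto an open convex set [17, Theorem 26.5].

**Lemma 4.2** *There is an integer $K\ge1$ with the following property. For small $r$, $x\in B$, $|d|\le r$ and $i=0,\dots,m$, the vector $\Delta_i:=\nabla G_i(x+d)-\nabla G_i(x)$ satisfies*

$$\Delta_i\perp E_i,\qquad|\Delta_i|\le Cw_i(x),\qquad\langle\Delta_i,d\rangle\ge w_i(x)\,|P_id|^K .$$

*Proof.* The first property follows from the definition of $E_i$. The second follows from the bound $\|\nabla^2G_i\|\le Cw_i(x)/r$ on $[x,x+d]$. For the third we may replace $d$ by $P_id=\delta v$, where $0<\delta\le r$ and $v\perp E_i$ is a unit vector. Then

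$$\langle\Delta_i,d\rangle=\delta\int_0^\delta\partial_v^2G_i(x+\tau v)\,d\tau .$$

Let $i\ge1$ and $\varphi(\tau,t):=\partial_vf_i(x+\tau v,t)$. Since $v\notin E_i$, this analytic function is not identically zero on the connected set $\mathbb R\times T_i$. Its Taylor series at any point $(0,t_0)$ is therefore nonzero.

Cover $T_i$ by finitely many compact subsets of charts. The Taylor coefficients are continuous in $(x,v,t_0)$. By compactness there is an integer $\ell$ such that, for all $(x,v,t_0)$, some coefficient of order at most $\ell$ has modulus at least $c$.

Let $\nu=\dim T_i$. For small $\delta$, the cube $Q:=[0,\delta]\times(t_0+[0,\delta]^\nu)$ lies in $\mathbb R\times T_i$. After rescaling $Q$ to the unit cube, equivalence of norms shows that the Taylor polynomial of degree $\ell$ has quadratic mean at least $c\delta^\ell$ on $Q$. The remainder is $O(\delta^{\ell+1})$. Hence

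$$\int_Q\varphi^2\ge c\,\delta^{2\ell+\nu+1}.$$

Take for $t_0$ a maximizer of $f_i(x,\cdot)$. Since $\delta\le r$, we have $e^{f_i(x+\tau v,t)/r}\ge c\,w_i(x)$ on $Q$. Then (5) gives $\langle\Delta_i,d\rangle\ge c\,w_i(x)\delta^{2\ell+\nu+2}$.

For $i=0$, apply the same argument, with the $L^1$ norm, to $\tau\mapsto\partial_v^2f_0(x+\tau v)$. This function is nonnegative and not identically zero. Finally, increasing the exponent absorbs the constants when $r$ is small. □

The weights $w_i$ may differ by exponential factors, so a tiny relative error in one term of $\Phi_r$ may exceed the whole of another term. The next lemma shows that such errors are harmless if they respect the spaces $E_i$. It is a quantitative form of the translation argument of [2, 3].

**Lemma 4.3** *For every integer $M\ge1$ there is an integer $N$ such that the following holds for small $r$. If $z\in B$ and*

$$\nabla\Phi_r(z)=\sum_{i=1}^me_i,\qquad e_i\perp E_i,\qquad|e_i|\le r^Nw_i(z),$$

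*then $|z-x(r)|\le r^M$.*

*Proof.* Set $\rho_0:=r^M$ and $\rho_{l+1}:=r\rho_l^K$, and define $N$ by $r^N=\rho_{m+2}$. Put $e_0:=0$.

The range of $\nabla\Phi_r$ is convex and contains $0$. So for $\theta\in[0,1]$ there is a point $z_\theta$, continuous in $\theta$, with $\nabla\Phi_r(z_\theta)=(1-\theta)\nabla\Phi_r(z)$. This curve joins $z$ to $x(r)$. If the conclusion fails, then $z_\theta=z+d$ with $|d|=r^M$ for some $\theta$. In the notation of Lemma 4.2, with $x=z$,

$$\sum_{i=0}^m(\Delta_i+\theta e_i)=0.\tag{6}$$

One of the $m+2$ disjoint intervals $]\rho_{l+1},\rho_l]$, $0\le l\le m+1$, contains none of the $m+1$ numbers $|P_id|$. For this $l$ let

$$I:=\{i\mid|P_id|\le\rho_{l+1}\},$$

and let $v$ be the orthogonal projection of $d$ onto $\bigcap_{i\in I}E_i$, with $v=d$ if $I$ is empty. The seminorms $\max_{i\in I}|P_i\cdot|$ and ${\rm dist}(\cdot,\bigcap_{i\in I}E_i)$ have the same kernel, and there are finitely many possible sets $I$. Therefore

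$$|v-d|\le C\rho_{l+1}.$$

If $I$ contained all indices, then $v=0$ by (4). This would give $r^M\le C\rho_1\le Cr^{M+1}$, which is false for small $r$. So some index lies outside $I$.

Take the scalar product of (6) with $v$. The terms with $i\in I$ vanish. For $i\notin I$ we have $|P_id|>\rho_l$, whence

$$\langle\Delta_i+\theta e_i,v\rangle\ge w_i(z)\big(\rho_l^K-C\rho_{l+1}-r^N\big)\ge w_i(z)\,\rho_l^K\,\big(1-(C+1)r\big)>0 .$$

This contradicts (6). □

*Proof of Theorem 4.1.* Fix $M$ and take $N$ from Lemma 4.3. Each $f_i(\widehat x,\cdot)$ has finitely many maximizers, since they are nondegenerate. Around each of them apply Lemma 2.3 to the components of

$$\nabla G_i=\int_{T_i}\nabla_xf_i\;e^{f_i/r}dt .$$

For $x$ near $\widehat x$, the rest of $T_i$ contributes $O(w_i(x)e^{-c/r})$. Add the truncated expansions and apply $P_i$. We obtain a closed ball $U\subset B$ centered at $\widehat x$, a number $r_0>0$, and maps $g_i:U\times\,]0,r_0[\,\to E_i^\perp$ definable in $\mathbb R_{\rm an,exp}$, such that

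$$|g_i(x,r)-\nabla G_i(x)|\le\tfrac12r^Nw_i(x).$$

The weights are definable too, because on $U$ each $\bar f_i$ is a maximum of finitely many analytic functions.

Let $Z_r$ be the set of all $z\in U$ for which

$$\nabla f_0(z)+\sum_{i=1}^mg_i(z,r)=\sum_{i=1}^me_i\quad\text{for some }e_i\perp E_i\text{ with }|e_i|\le\tfrac12r^Nw_i(z).$$

This is a definable family. Whenever $x(r)\in U$ we have $x(r)\in Z_r$, as we see by taking $e_i=g_i-\nabla G_i$. So the definable set $\{r\mid Z_r\ne\emptyset\}$ accumulates at $0$, and hence contains an interval $]0,r_1[$. Choose a definable curve $z(r)\in Z_r$ on it. At $z=z(r)$,

$$\nabla\Phi_r(z)=\sum_{i=1}^m\big(e_i+\nabla G_i(z)-g_i(z,r)\big),$$

and Lemma 4.3 gives $|z(r)-x(r)|\le r^M$ for all small $r$. The bounded definable curve $z(r)$ converges. Therefore so does $x(r)$, and its limit is $\widehat x$.

For the last assertion, $x(r)$ is bounded and, being unique, continuous for small $r$. Its set of cluster points is thus connected. Either this set is a point, or it is infinite and contains a nondegenerate point. In both cases the path converges. □

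**Corollary 4.4** *Let $T$ be a compact connected analytic manifold with corners, with a positive analytic density. Let $a_1,\dots,a_n,b$ be linearly independent analytic functions on $T$, and put $R(x,t):=\sum_jx_ja_j(t)-b(t)$. Let $x(r)$ minimize the $L^{1/r}$ norm of $R(x,\cdot)$. Suppose that at one cluster point $\widehat x$ of $x(r)$ all maximizers of $|R(\widehat x,\cdot)|$ are nondegenerate. Then $x(r)\to\widehat x$ as $r\to0^+$.*

*Proof.* Let $B$ be a ball centered at $\widehat x$, let $r<1/2$, and set

$$G_0=0,\quad E_0=\mathbb R^n,\quad G_1=r\int_T|R|^{1/r}dt,\quad E_1=\{0\},\quad w_1=\max_T|R|^{1/r}.$$

Writing $a=(a_1,\dots,a_n)$, we have

$$\partial_v^2G_1=(1/r-1)\int_T|R|^{1/r-2}\langle a,v\rangle^2dt,$$

so $G_1$ is strictly convex. The function $\max_T|R|$ is bounded away from zero on $B$. Thus $|R|^{1/r-2}\le Cw_1(x)$ within distance $r$ of $x$, and $|R|^{1/r-2}\ge c\,w_1(x)$ on the cube $Q$ used in Lemma 4.2. The proof of that lemma applies with $\varphi=\langle a,v\rangle$, and Lemma 4.3 follows.

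Near the maximizers of $|R(\widehat x,\cdot)|$, the integrand of $\nabla G_1$ is $(a/R)\exp[(\ln|R|)/r]$, to which Lemma 2.3 applies. The rest of $T$ contributes $O(w_1e^{-c/r})$. We conclude as in Theorem 4.1. □

## 5 Two divergent paths.

In both examples $n=m=1$, $f_0=0$, and $f$ is affine in $x$. Every constraint is therefore quasi-analytic. Here ${\rm i}$ denotes the imaginary unit.

**Example 5.1** *Theorem 3.1 fails without the definability of the index set.* Let $\psi_\pm(u):=u^2(1\pm\frac12\sin\ln|u|)$, with $\psi_\pm(0)=0$. These functions are $C^1$. They are convex because $\psi_\pm''\ge2-\sqrt{10}/2>0$ for $u\ne0$. Take

$$T:=\{(u,a,b)\mid|u|\le1,\ \psi_+(u)\le a\le2,\ \psi_-(u)\le b\le2\},$$

$$f:=-(1+x)a-(1-x)b .$$

Then $T$ is a convex body, $f$ is a polynomial satisfying (a) and (b), and $S(P)=[-1,1]$.

Fix $\theta\in\mathbb R$ and let $\sqrt{r_k}=e^{\theta-2\pi k}$. Integrating in $a,b$ and rescaling $u$, we find for $|x|<1$ that

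$$r_k^{-7/2}\,\Phi_{r_k}(x)\to H_\theta(x):=\frac1{1-x^2}\int_{\mathbb R}e^{-u^2[2+x\sin(\theta+\ln|u|)]}du .$$

Now

$$H_\theta'(0)=-{\rm Im}\Big[e^{{\rm i}\theta}\,2^{-(3+{\rm i})/2}\,\Gamma\big(\tfrac{3+{\rm i}}2\big)\Big],$$

which takes both signs as $\theta$ varies. If it is positive, then $H_\theta(-2\delta)<H_\theta(-\delta)$ for some $\delta>0$, and convexity gives $x(r_k)\le-\delta$ for large $k$. If it is negative, then in the same way $x(r_k)$ stays above a positive constant. So the path diverges.

**Example 5.2** *Theorem 4.1 fails for $C^\infty$ data.* Take $T=[-1,1]$ and

$$f(x,t):=x\,a(t)-t^2,\qquad a(t):=e^{-1/t^2}\sin(1/t^2),\quad a(0):=0 .$$

The function $a$ takes both signs and $|a(t)|\le t^2/e$. So $S(P)$ is a compact interval containing $[-1,1]$. We use the classical formula

$$\int_{\mathbb R}e^{-At^2-A'/t^2}dt=\sqrt{\pi/A}\;e^{-2\sqrt{AA'}}\qquad(A>0,\ {\rm Re}\,A'>0).$$

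Write $\sqrt{1-{\rm i}}=\sigma-{\rm i}\omega$, where $\sigma,\omega>0$ and $\sigma^2=(1+\sqrt2)/2$. Then

$$\Phi_r'(0)=\sqrt{\pi r}\;e^{-2\sigma/\sqrt r}\sin(2\omega/\sqrt r)+O(e^{-1/r}).$$

For $|x|\le1$,

$$|\Phi_r'(x)-\Phi_r'(0)|\le\frac1r\int_{\mathbb R}e^{-(1-1/e)t^2/r-2/t^2}dt\le Cr^{-1/2}e^{-2\sigma'/\sqrt r},$$

where $\sigma'^2=2(1-1/e)>1.26>\sigma^2$. For small $r$ we therefore have $x(r)<-1$ when the sine equals $1$, and $x(r)>1$ when it equals $-1$.

Moreover, $\Phi_r'(0)$ vanishes for arbitrarily small $r$. So $0$ is a cluster point of the path, and it is nondegenerate.

REMARK. We have not settled the case of arbitrary analytic data. Nondegeneracy enters Theorem 4.1 only through the definable approximations $g_i$, and we do not know whether these exist near every degenerate point. Nor do we have a general formula for the limit. It is identified here only along $E_1$ in Theorem 3.1, and as a solution of (1) under the hypotheses of Theorem 2.4.

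## References

[1] J. Abernethy, R.E. Schapire, U. Syed: Lexicographic optimization: algorithms and stability, Proceedings of AISTATS, 2024.

[2] F. Alvarez: Absolute minimizer in convex programming by exponential penalty, J. Convex Anal. 7 : 197-202, 2000.

[3] H. Attouch, R. Cominetti: $L^p$ approximation of variational problems in $L^1$ and $L^\infty$, Nonlinear Anal. 36 : 373-399, 1999.

[4] A. Auslender, M.A. Goberna, M.A. López: Penalty and smoothing methods for convex semi-infinite programming, Math. Oper. Res. 34 : 303-319, 2009.

[5] T. Champion: Tubularity and asymptotic convergence of penalty trajectories in convex programming, SIAM J. Optim. 13 : 212-227, 2002.

[6] R. Cominetti, J. San Martín: Asymptotic analysis of the exponential penalty trajectory in linear programming, Math. Programming 67 : 169-187, 1994.

[7] J. Descloux: Approximations in $L^p$ and Chebyshev approximations, J. Soc. Indust. Appl. Math. 11 : 1017-1026, 1963.

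[8] L. van den Dries: Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[9] L. van den Dries, C. Miller: On the real exponential field with restricted analytic functions, Israel J. Math. 85 : 19-56, 1994.

[10] L.M. Graña Drummond, Y. Peterzil: The central path in smooth convex semidefinite programs, Optimization 51 : 207-233, 2002.

[11] R. Hettich, K.O. Kortanek: Semi-infinite programming: theory, methods, and applications, SIAM Review 35 : 380-429, 1993.

[12] M. Karpinski, A. Macintyre: Approximating the volume of general Pfaffian bodies, in Structures in Logic and Computer Science, Lecture Notes in Comput. Sci. 1261, Springer : 162-173, 1997.

[13] W. Li: Convergence of Pólya algorithm and continuous metric selections, J. Approx. Theory 80 : 164-179, 1995.

[14] C.-J. Lin, S.-C. Fang, S.-Y. Wu: An unconstrained convex programming approach to linear semi-infinite programming, SIAM J. Optim. 8 : 443-456, 1998.

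[15] M. Nutz, J. Wiesel: Entropic optimal transport: convergence of potentials, Probab. Theory Related Fields 184 : 401-424, 2022.

[16] G. Pólya: Sur un algorithme toujours convergent pour obtenir les polynomes de meilleure approximation de Tchebycheff pour une fonction continue quelconque, C. R. Acad. Sci. Paris 157 : 840-843, 1913.

[17] R.T. Rockafellar: Convex Analysis, Princeton University Press, 1970.

[18] P. Speissegger: The Pfaffian closure of an o-minimal structure, J. Reine Angew. Math. 508 : 189-211, 1999.
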